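# Lower and upper bounds on the distance to random subspaces for arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an iid sample in a Hilbert space must be before its span comes within distance $\varepsilon$ of a given vector. Nothing is assumed about the distribution or the vector. For each fixed $k$ we define a dimension $N_k$ in terms of the span of only $k$ sample points. Up to a factor 2 in $\varepsilon$ and constants depending on $k$, the required sample size lies between $N_k^{k/(k+1)-o(1)}$ and $N_k\log N_k$. Neither the exponent nor the logarithm can be improved. In linear regression this gives lower error bounds for unitarily equivariant algorithms, for every target and every input distribution with finite second moment. With noiseless labels and a fourth moment condition, an equivariant algorithm attains the upper estimate.

## 1 Introduction

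Let $X$ be a random vector in a Hilbert space $H$, let $\mathbf X=(X_1,\dots,X_m)$ consist of independent copies of $X$, and let $[\mathbf X]$ be their span. For $u\in H$ and $\varepsilon>0$ we study the sample size

$$m(u,\varepsilon)=\min\{m:\ \Pr\{d(u,[\mathbf X])\le\varepsilon\}\ge 1/2\},$$

which may be infinite. It is the number of random features needed to approximate a given function, and a lower bound on the number of examples from which a kernel algorithm can learn a given target.

Maurer [13] showed that if $\|X\|=1$ and the covariance eigenvalues are at most $1/N$, then each $u$ is likely to be almost orthogonal to $[\mathbf X]$ while $m\ll\sqrt N$. This leaves two questions. What decides the matter beyond $\sqrt N$? And is high dimensionality, suitably understood, the only reason for a vector to stay away from the span? We answer both with the following notion, in which $P_V$ is the orthogonal projection onto $V$.

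**Definition 1.** Let $k,N\in\mathbb N$. A function $w=w(X_1,\dots,X_k)\ge0$ is an *$N$-weight* if

$$\mathbb E\,[\,w\mid (X_j)_{j\in J}\,]\le N^{|J|-1}\quad\text{a.s. for every nonempty }J\subseteq\{1,\dots,k\}.$$

The vector $X$ is *$(k,N)$-flat* if $\|\mathbb E\,wP_{[X_1,\dots,X_k]}\|_\infty\le1/N$ for every $N$-weight $w$.

The weights bound the bias that can be produced by picking disjoint $k$-tuples from a sample of size $N$. For $k=1$, flatness says that the covariance eigenvalues of $X/\|X\|$ are at most $1/N$, which for unit vectors is the hypothesis of [13]. Our first result passes from spans of $k$ points to the span of the whole sample.

**Theorem 1.** *For $k\in\mathbb N$ and $\eta>0$ there is $K=K(k,\eta)$ such that, if $X$ is $(k,N)$-flat, then for all $m\ge1$ and $u\in H$*

$$\mathbb E\,d(u,[\mathbf X])^2\ \ge\ \|u\|^2\left(1-KN^\eta\left(\frac mN+\frac{m^{k+1}}{N^k}\right)\right).$$

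The bound is informative almost up to $m=N^{k/(k+1)}$. The Gramian of the sample may be singular or arbitrarily ill-conditioned. For example, unit vectors with $|\langle x,y\rangle|\le1/2$ satisfy $P_{[x,y]}\le2(P_{[x]}+P_{[y]})$. A random unit vector with covariance $C$ is therefore $(2,N)$-flat if

$$4N\|C\|_\infty+N^2\left\|\mathbb E\,1_{\{|\langle X_1,X_2\rangle|>1/2\}}P_{[X_1,X_2]}\right\|_\infty\le1 .$$

Nearly parallel pairs may thus be plentiful, provided that the planes they span favour no direction.

Most distributions are not flat. However, if $T$ is a contraction, that is, a linear operator with $\|T\|_\infty\le1$, then $d(u,[\mathbf X])\ge d(Tu,[T\mathbf X])$. So it is enough for $TX$ to be flat, and $T$ can be used, for instance, to suppress large covariance eigenvalues. Define the *dimension of order $k$ at $u$* by

$$N_k(u,\varepsilon)=\sup\{N:\ \text{some contraction }T\text{ has }\|Tu\|\ge\varepsilon\text{ and makes }TX\ (k,N)\text{-flat}\}.$$

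Our main result is that this way of proving lower bounds is complete, up to a loss in the exponent which tends to zero as $k$ grows.

**Theorem 2.** *For $k\in\mathbb N$ and $\eta>0$ there are $c=c(k,\eta)>0$ and $K=K(k)$ with the following property. For every random vector $X$, every $u\in H$ and $0<\varepsilon\le\|u\|/2$,*

$$c\,N_k(u,2\varepsilon)^{\frac k{k+1}-\eta}\ \le\ m(u,\varepsilon)\ \le\ K\,N_k(u,\varepsilon/2)\,\ln\big(2N_k(u,\varepsilon/2)\big).$$

No boundedness, moment or non-degeneracy condition is imposed. Section 6 shows that the exponent $k/(k+1)$ and the logarithm are both optimal for every $k$. We do not know whether $\eta$ can be removed for $k\ge2$. Also, $N_k$ is a variational quantity, and we do not claim a closed formula for it.

The proof shows in addition that approximating all vectors of a class at once costs only a logarithmic factor more than approximating the hardest one.

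**Theorem 3.** *Let $X$ be any random vector, $n\ge1$, $0<\delta<1$, and let $U\subseteq H$ satisfy $m(u,\varepsilon)\le n$ for all $u\in U$. If $m\ge n\lceil16\ln(256n/\delta)\rceil$, then with probability at least $1-\delta$*

$$\sup_{u\in U}d(u,[\mathbf X])\le2\varepsilon .$$

Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4. Section 5 treats regression.

The earlier results we know of that go beyond $\sqrt N$ for individual vectors restrict the distribution. Dereziński et al. [6] compute the expected projection for sub-gaussian sketches. Tropp [19] shows that random subsets of incoherent dictionaries are well conditioned. Mei, Misiakiewicz and Montanari [14] give lower bounds for all kernel methods under spectral and concentration hypotheses on the kernel. Conditions of this kind, or Gaussian inputs, also underlie the recent work on kernel and spectral regression in [4, 11, 15]. These results are sharper than ours where they apply. Upper bounds in terms of leverage scores are given by Bach [2], and Karger [10] treats exact spanning in matroids. We are not aware of an earlier two-sided estimate valid for every distribution and every vector.

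Two of our tools come from elsewhere. The contraction $T$ is obtained from a subspace version of the regularized fixed point iteration of Tyler [17, 20], which is closely related to Forster's transform [7]. A similar reweighting is used in [5] to analyse uniform sampling. The reduction to small sets uses the spread lemma of [1, 8], together with the passage to a spread link as in [1, 12]. The conclusion is in the spirit of the theorems of Friedgut and Bourgain [9], which trace coarse thresholds to local causes.

## 2 Notation and definitions

The space $H$ is real and separable. We write $\|\cdot\|_\infty$ for the operator norm, and $A\le B$ if $B-A$ is positive semidefinite. The sequence $X_1,X_2,\dots$ consists of independent copies of $X$. For a finite set $S$ of indices, $[X_S]$ is the span of the $X_i$ with $i\in S$, and $P_S$ is the projection onto it. We abbreviate $P_n=P_{\{1,\dots,n\}}$. Since $d(u,[\mathbf X])^2=\|u\|^2-\langle P_mu,u\rangle$, Theorem 1 is a bound on $\|\mathbb EP_m\|_\infty$.

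A finite family of finite dimensional subspaces $V_i$ is *$\theta$-independent* if

$$\sum_i\|v_i\|^2\le\theta\,\Big\|\sum_iv_i\Big\|^2\quad\text{whenever }v_i\in V_i .$$

This property is inherited by subspaces of the $V_i$. It implies that the projection $P$ onto $\sum_i V_i$ satisfies

$$P\le\theta\sum_iP_{V_i}.\tag{1}$$

Indeed, writing $Pu=\sum v_i$, we get $\|Pu\|^2=\sum\langle P_{V_i}u,v_i\rangle\le(\theta\sum\|P_{V_i}u\|^2)^{1/2}\|Pu\|$.

A nonempty family $\mathcal F$ of subsets of $\{1,\dots,M\}$ is *$p$-spread* if each set $Z$ is contained in at most $p^{|Z|}|\mathcal F|$ members of $\mathcal F$. We need the following result [8, Theorem 1.6].

**Theorem 4 (Frankston, Kahn, Narayanan, Park).** *There is an absolute constant $K_0$ such that the following holds. Let $\mathcal F$ be $p$-spread, with members of size at most $\ell$, where $\ell\ge2$. If $K_0\,pM\ln\ell\le n\le M$, then a uniformly random $n$-element subset of $\{1,\dots,M\}$ contains a member of $\mathcal F$ with probability at least $1/2$.*

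In [8] the probability tends to one as $\ell\to\infty$. The form above follows by enlarging the constant.

## 3 Proof of Theorem 1

We will show that, after a few deletions, a flat sample splits into sets of at most $k$ points whose spans are $\theta$-independent, with $\theta$ a power of $\ln N$. The first lemma explains why this suffices.

**Lemma 1.** *Let $X$ be $(k,N)$-flat and $m\le N$. Let $\mathcal P$ be a random family of disjoint subsets of $\{1,\dots,m\}$, each of size at most $k$, which may depend on the sample and on other random variables. Then*

$$\Big\|\mathbb E\sum_{S\in\mathcal P}P_S\Big\|_\infty\le km/N .$$

*Proof.* After relabelling by an independent uniform permutation, we may assume that the joint law of the sample and $\mathcal P$ is permutation invariant. For $1\le j\le\min(k,m)$ put

$$w=\frac1m\binom mj\Pr\big\{\{1,\dots,j\}\in\mathcal P\mid X_1,\dots,X_j\big\}.$$

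Let $J\subseteq\{1,\dots,j\}$ have $i\ge1$ elements. Given $X_J$, the $\binom{m-i}{j-i}$ supersets of $J$ of size $j$ are equally likely to lie in $\mathcal P$, and at most one of them does. Hence

$$\mathbb E[w\mid X_J]\le\frac1m\binom mj\Big/\binom{m-i}{j-i}=\frac1m\binom mi\Big/\binom ji\le N^{i-1}.$$

In particular $\mathbb Ew\le1$, so $w$, regarded as a function of $X_1,\dots,X_k$, is an $N$-weight. The members of $\mathcal P$ of size $j$ contribute $m\,\mathbb EwP_j\le m\,\mathbb EwP_k\le(m/N)I$. Now sum over $j$. ∎

The next estimate is of a known type, see [18]. We include a short proof, based on a recursion like the one in [3].

**Lemma 2.** *Let $B,B_1,\dots,B_n$ be iid operators with $0\le B\le I$ and $\operatorname{tr}\mathbb EB\le d$, and let $0<\tau\le1$. With probability at least $1-d\tau^{-2}(1-\tau)^n$, every $z\in\bigcap_i\ker B_i$ satisfies $\langle(\mathbb EB)z,z\rangle\le2\tau\|z\|^2$.*

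*Proof.* Let $\bar B=\mathbb EB$, let $Q_i$ be the projection onto $\bigcap_{l\le i}\ker B_l$, and put $A_i=\bar B^{1/2}Q_i\bar B^{1/2}$. Since $B_{i+1}Q_{i+1}=0$, we have $Q_iB_{i+1}Q_i\le Q_i-Q_{i+1}$. Thus

$$A_{i+1}\le A_i\quad\text{and}\quad\mathbb E[A_{i+1}\mid B_1,\dots,B_i]\le A_i-A_i^2 .$$

Let $g(x)=\max(x-\tau,0)$. If $e$ is a unit eigenvector of $A_{i+1}$ with eigenvalue $a$, Jensen's inequality gives $\langle g(A_i)e,e\rangle\ge g(\langle A_ie,e\rangle)\ge g(a)$. Hence $\operatorname{tr}A_{i+1}g(A_{i+1})\le\operatorname{tr}A_{i+1}g(A_i)$, and

$$\mathbb E\operatorname{tr}A_{i+1}g(A_{i+1})\le\mathbb E\operatorname{tr}(A_i-A_i^2)g(A_i)\le(1-\tau)\,\mathbb E\operatorname{tr}A_ig(A_i).$$

It follows that $\mathbb E\operatorname{tr}A_ng(A_n)\le d(1-\tau)^n$. If $\|Q_n\bar BQ_n\|_\infty=\|A_n\|_\infty$ exceeds $2\tau$, this trace exceeds $\tau^2$. Markov's inequality finishes the proof. ∎

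We now construct, for any distribution, a contraction with two properties. After it is applied, a sample of size $n$ approximates no fixed vector. Yet it discards only what a slightly larger sample does approximate.

**Proposition 1.** *Let $X$ be any random vector, $n\ge1$ and $0<\alpha<1$. There is a deterministic operator $0\le T\le I$ such that*

*(i) $\|\mathbb EP_{[TX_1,\dots,TX_n]}\|_\infty\le\alpha$;*

*(ii) if $0<\delta<1$ and $m\ge n\lceil4\alpha^{-1}\ln(16n\alpha^{-2}\delta^{-1})\rceil$, then $I-P_m\le2T^2$ with probability at least $1-\delta$.*

*Proof.* Let $V=[X_1,\dots,X_n]$. For a positive, boundedly invertible operator $R$ put $\Gamma(R)=R^{-1/2}P_{R^{1/2}V}R^{-1/2}$. Then $\|\Gamma(R)\|_\infty\le\|R^{-1}\|_\infty$ and

$$\langle\Gamma(R)y,y\rangle=\sup_{v\in V}\big(2\langle y,v\rangle-\langle Rv,v\rangle\big),$$

so $\Gamma$ reverses the operator order. Define

$$R_0=I,\qquad R_{j+1}=\big(I+\alpha^{-1}\mathbb E\,\Gamma(R_j)\big)^{-1}.$$

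By induction the $R_j$ are boundedly invertible and decreasing. Let $R$ be their strong limit, which may be singular, and let $T=R^{1/2}$.

(i) Evaluating $\mathbb E\,\Gamma(R_j)\le\alpha R_{j+1}^{-1}$ at the vector $R_{j+1}u$ gives

$$\mathbb E\sup_{v\in V}\big(2\langle R_{j+1}u,v\rangle-\langle R_jv,v\rangle\big)\le\alpha\langle R_{j+1}u,u\rangle .$$

The supremum is nonnegative, and its lower limit as $j\to\infty$ is at least $\sup_{v\in V}(2\langle Tu,Tv\rangle-\|Tv\|^2)=\|P_{TV}Tu\|^2$. By Fatou's lemma, $\mathbb E\|P_{TV}Tu\|^2\le\alpha\|Tu\|^2$. This proves the bound on the closure of the range of $T$. On the orthogonal complement of that range, $P_{TV}$ vanishes.

(ii) Fix $j$ and let $B=P_{R_j^{1/2}V}$. From $R_j^{-1}\le R_{j+1}^{-1}$ we obtain

$$I\le R_j+\alpha^{-1}\mathbb EB .$$

Disjoint blocks of $n$ sample points give $\lfloor m/n\rfloor$ independent copies of $B$. Apply Lemma 2 to them with $d=n$ and $\tau=\alpha/4$. It fails with probability at most $\delta$.

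Suppose it does not fail. For $u\in H$ put $y=(I-P_m)u$ and $z=R_j^{-1/2}y$. Then $z$ lies in the kernel of every copy of $B$, so $\|z\|^2\le\|y\|^2+\|z\|^2/2$. Consequently

$$\|y\|^4=\langle u,y\rangle^2=\langle R_j^{1/2}u,z\rangle^2\le2\langle R_ju,u\rangle\|y\|^2,$$

which means that $I-P_m\le2R_j$. The events $\{I-P_m\le2R_j\}$ decrease with $j$ and each has probability at least $1-\delta$. On their intersection $I-P_m\le2T^2$. ∎

Property (i) forces the sample to break up into small pieces.

**Lemma 3.** *Let $X$ be any random vector and $r,m\ge2$. Suppose that $\|\mathbb EP_n\|_\infty\le1/(8r(r+1))$ for some $n\ge2K_0m\ln m$. With probability at least $1-m2^{-r}$ there is a partition $\mathcal A$ of $\{1,\dots,m\}$ into cells of size at most $r$ such that, for all choices of $v_A\in[X_A]$,*

$$\max_{A\in\mathcal A}\|v_A\|^2\le3\,\Big\|\sum_{A\in\mathcal A}v_A\Big\|^2.\tag{2}$$

*Proof.* Fix $x\in H$. Call a finite index set $F$ *bad* if there is no $S\subseteq F$ with $|S|<r$ and

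$$\|P_{[x,X_S]}P_{F\setminus S}\|_\infty^2\le1/(r+1).$$

We claim that a given set of $m-1$ indices is bad with probability at most $2^{-r}$.

Suppose not, and draw $X_1,\dots,X_M$. Let $\mathcal F$ be the family of bad $(m-1)$-element subsets of $\{1,\dots,M\}$, and let $\bar P$ be the average of $P_W$ over all $n$-element subsets $W$. The proportion of bad sets and the operator $\bar P$ are U-statistics with bounded kernels, the second in the Hilbert-Schmidt norm. Their variances tend to zero as $M\to\infty$. We can therefore fix a large $M$ and a realization for which

$$|\mathcal F|>2^{-r}\binom M{m-1}\quad\text{and}\quad\|\bar P\|_\infty\le\frac1{4r(r+1)} .$$

Put $p=2m/M$. Let $S$ be maximal among the sets contained in at least $p^{|S|}|\mathcal F|$ members of $\mathcal F$. The empty set is one such set. The proportion of all $(m-1)$-element sets that contain $S$ is at most $(m/M)^{|S|}$, so $|S|<r$. By maximality, the family $\{F\setminus S:\ S\subseteq F\in\mathcal F\}$ is $p$-spread.

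Now let $W$ be a uniformly random $n$-element set. By Theorem 4 it contains one of these sets $F\setminus S$ with probability at least $1/2$. On the other hand,

$$\mathbb E_W\|P_{[x,X_S]}P_W\|_\infty^2\le\operatorname{tr}\big(P_{[x,X_S]}\bar P\big)\le\frac1{4(r+1)},$$

so $\|P_{[x,X_S]}P_W\|_\infty^2\le1/(r+1)$ with probability at least $3/4$. Some $W$ has both properties. Since $P_{F\setminus S}\le P_W$, the corresponding $F$ is not bad. This contradiction proves the claim.

Apply the claim conditionally on $X_i=x$, for each $i\le m$. With probability at least $1-m2^{-r}$, every $i$ lies in a set $S_i$ of size at most $r$ with $\|P_{S_i}P_{S_i^c}\|_\infty^2\le1/(r+1)$, complements being taken in $\{1,\dots,m\}$. For $v\in[X_{S_i}]$ and $v'\in[X_{S_i^c}]$ this gives

$$\max(\|v\|^2,\|v'\|^2)\le(1+1/r)\|v+v'\|^2 .$$

In other words, restricting a linear combination of the sample to $S_i$, or to $S_i^c$, multiplies its squared norm by at most $1+1/r$.

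Let $\mathcal A$ be the partition generated by $S_1,\dots,S_m$. The cell containing $i$ is obtained by restricting to $S_i$ and then making at most $r-1$ further restrictions, one for each element to be removed. As $(1+1/r)^r\le3$, we obtain (2). ∎

Random thinning turns the maximum in (2) into a sum.

**Lemma 4.** *Let $(V_A)_{A\in\mathcal A}$ be at most $N$ fixed subspaces, each of dimension at most $N$, such that (2) holds for all $v_A\in V_A$. Discard them independently, each with probability at least $1/2$. For $r\ge1$, the remaining subspaces are $6r$-independent with probability at least $1-N^32^{-r}$.*

*Proof.* Let $b=|\mathcal A|$. If $b\le r$ the claim follows from (2), so assume $b>r$. By (2) the sum of the $V_A$ is direct, and on it the coordinate maps $\Pi_A:v\mapsto v_A$ have norm at most $\sqrt3$. Let $B=\Pi_A^*\Pi_A/3$, where $A$ is uniform in $\mathcal A$.

Make a Poisson number of independent draws of $A$, with mean $b\ln2$. Each $A$ is then drawn with probability $1/2$, independently of the others. We may therefore couple the experiments so that all drawn subspaces are discarded.

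Apply Lemma 2 with $\tau=r/b$ and average over the number of draws. The failure probability is at most $N\tau^{-2}e^{-\tau b\ln2}\le N^32^{-r}$. A vector $v$ in the sum of the remaining subspaces lies in the kernel of every drawn $B$. Outside the failure event it therefore satisfies $(3b)^{-1}\sum_A\|v_A\|^2\le(2r/b)\|v\|^2$. ∎

From now on $X$ is $(k,N)$-flat. Consider the least number of indices that must be deleted from $\{1,\dots,n\}$ so that the rest can be partitioned into sets of size at most $k$ with $\theta$-independent spans. Let $q(n,\theta)$ be its expectation. Then $q(n,\theta)\le n$, and $q$ is nondecreasing in $n$.

The difference between $P_n$ and the projection onto the span of the undeleted points is a projection, of rank at most the number of deletions. By (1) and Lemma 1, for $n\le N$ there is thus a deterministic operator $B\ge0$ with

$$\mathbb EP_n\le\frac{k\theta n}N\,I+B,\qquad\operatorname{tr}B\le q(n,\theta).\tag{3}$$

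The main step shows that the number of deletions decreases roughly like the $(k+1)$-th power of the sample size.

**Proposition 2.** *Let $N$ exceed a suitable absolute constant and let $r=\lceil6\log_2N\rceil$. If $\theta\ge1$, $n\le N/(4k\theta)$ and $1\le m\le n/r^6$, then*

$$q(m,48r\theta)\le2r\,q(n,\theta)\left(\Big(\frac{r^6m}n\Big)^{k+1}+\frac{4k\theta m}N\right)+\frac1N .$$

*Proof.* Write $q=q(n,\theta)$, $n_2=\lceil2n/r^5\rceil$ and $n_1=\lceil2K_0n_2\ln n_2\rceil$. Let $T$ be given by Proposition 1 for the sample size $n_1$ and $\alpha=1/(8r(r+1))$. With $\delta=1/4$, part (ii) of that proposition requires $O(n_1r^3)=O(n/r)$ points. For large $N$ it therefore applies to a sample of size $n$, and gives

$$I-\mathbb EP_n\le2T^2+I/4 .$$

By (3), $\mathbb EP_n\le I/4+B$ with $\operatorname{tr}B\le q$. Hence $2T^2\ge I/2-B$, and

$$\langle Bv,v\rangle\le\|v\|^2/4\quad\text{implies}\quad\|v\|^2\le8\|Tv\|^2.\tag{4}$$

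Now take a sample of size $n_2\le n$ and decompose it in two ways. By the definition of $q$, there is a set $D$ of indices with $\mathbb E|D|\le q$, whose complement has a partition $\mathcal P$ into sets of size at most $k$ with $\theta$-independent spans. By Lemma 3, applied to $TX$, there is a partition $\mathcal A$ of all indices into cells of size at most $r$ such that the spaces $T[X_A]$ satisfy (2). The second statement fails with probability at most $N^{-5}$.

Form a set $F$ by retaining each index independently with probability $p=m/n_2$. Note that $rp\le r^6m/(2n)\le1/2$. Given the sample, the cells miss $F$ independently, each with probability at least $1/2$. By Lemma 4, the spaces $T[X_{A\cap F}]$ are $6r$-independent, except with probability $N^{-3}$.

We decompose $F$ by making two rounds of deletions.

(a) Delete $A\cap F$ whenever $A$ meets $D$ and $|A\cap F|>k$. The expected number of such cells is at most $q\,(rp)^{k+1}$.

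For every other cell, partition $A\cap F$ as follows. If $A$ meets $D$, leave it as one set. Otherwise cut it along $\mathcal P$. In both cases the pieces have at most $k$ elements, and the pieces of one cell have $\theta$-independent spans. Let $\mathcal P'$ be the family of all pieces, taken to be empty if Lemma 3 failed.

(b) Among these cells, delete $A\cap F$ whenever $\operatorname{tr}(BP_{A\cap F})>1/4$. By (1), the expected number of such cells is at most

$$4\theta\operatorname{tr}\Big(B\ \mathbb E\sum_{S\in\mathcal P'}P_S\Big)\le4\theta q\,\frac{km}N .$$

Here we used Lemma 1 conditionally on $F$, and $\mathbb E|F|=m$.

For the surviving pieces $S$ choose $v_S\in[X_S]$, and let $v_A$ be the sum of those belonging to the cell $A$. Because of (b), implication (4) applies to each $v_A$. So, outside the two failure events,

$$\sum_S\|v_S\|^2\le\theta\sum_A\|v_A\|^2\le8\theta\sum_A\|Tv_A\|^2\le48r\theta\,\Big\|T\sum_Av_A\Big\|^2\le48r\theta\,\Big\|\sum_Sv_S\Big\|^2 .$$

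Each deleted cell costs at most $r$ indices. On the failure events we delete all of $F$, at an expected cost of at most $2N^{-2}$. Finally, $F$ is independent of the sample, and $|F|\ge m$ with probability at least $1/2$, since the mean of a binomial law is a median when it is an integer. Therefore

$$\tfrac12\,q(m,48r\theta)\le rq\big((rp)^{k+1}+4k\theta m/N\big)+2N^{-2},$$

which gives the result. ∎

*Proof (of Theorem 1).* By enlarging $K$ we may assume that $N$ is large in terms of $k$ and $\eta$. Put $\gamma=\eta/(2(k+1)^2)$ and $\Lambda=\lceil N^\gamma\rceil$. If $m\Lambda^k>N$, then $KN^\eta m/N\ge1$ and there is nothing to prove. Otherwise let $\nu\ge0$ be the largest integer with $m\Lambda^{\nu+k}\le N$. Then $\nu\le1/\gamma$, so $\theta_*=(48r)^\nu$ is bounded by a fixed power of $\ln N$.

Start from $q(m\Lambda^\nu,1)\le N$ and apply Proposition 2 a total of $\nu$ times, each time dividing the sample size by $\Lambda$. The hypotheses hold for large $N$, because the sample size never exceeds $N/\Lambda^k$ and $\theta$ never exceeds $\theta_*$. Each step multiplies the bound by at most $a\Lambda^{-(k+1)}\le1$ and adds $1/N$, where $a=2r(r^{6(k+1)}+4k\theta_*)$. Since $\Lambda^{-\nu}<\Lambda^{k+1}m/N$, we arrive at

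$$q(m,\theta_*)\le a^\nu N\Lambda^{-(k+1)\nu}+\frac\nu N\le a^\nu\Lambda^{(k+1)^2}\frac{m^{k+1}}{N^k}+\frac\nu N .$$

Here $a^\nu$ is at most a fixed power of $\ln N$, and $\Lambda^{(k+1)^2}=O(N^{\eta/2})$. By (3), $\|\mathbb EP_m\|_\infty\le k\theta_*m/N+q(m,\theta_*)$, and the theorem follows. ∎

## 4 Proofs of Theorems 2 and 3

It remains to see that the contraction of Proposition 1 produces a flat vector.

**Lemma 5.** *Let $\alpha_k=1/(1+(k+1)^k)$. If $n\ge k$ and $\|\mathbb EP_n\|_\infty\le\alpha_k$, then $X$ is $(k,n)$-flat.*

*Proof.* Let $w$ be an $n$-weight. By averaging over permutations of its arguments we may assume that it is symmetric. The operator $\mathbb EwP_k$ is positive with trace at most $k$. Let $\beta$ be its largest eigenvalue and $u$ a corresponding unit eigenvector. With $w_S=w(X_S)$ and $S$ ranging over subsets of $\{1,\dots,n\}$, put

$$v=\binom nk^{-1}\sum_{|S|=k}w_SP_Su .$$

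Then $v\in[X_1,\dots,X_n]$ and $\mathbb Ev=\beta u$.

If $S$ and $S'$ are disjoint, $\mathbb E\langle w_SP_Su,w_{S'}P_{S'}u\rangle=\beta^2$. If $|S\cap S'|=j\ge1$, the same expectation is at most

$$\tfrac12\,\mathbb E\,w_Sw_{S'}\big(\|P_Su\|^2+\|P_{S'}u\|^2\big)\le n^{j-1}\beta,$$

because $\mathbb E[w_{S'}\mid X_S]\le n^{j-1}$, and likewise with $S$ and $S'$ exchanged. The proportion of pairs with $|S\cap S'|=j$ is at most $\binom kj(k/n)^j$. Thus $\mathbb E\|v\|^2\le\beta^2+\beta(k+1)^k/n$. By the Cauchy-Schwarz inequality,

$$\beta^2=\big(\mathbb E\langle P_nu,v\rangle\big)^2\le\alpha_k\big(\beta^2+\beta(k+1)^k/n\big),$$

and this rearranges to $\beta\le1/n$. ∎

*Proof (of Theorem 2).* Every random vector is $(k,1)$-flat, so both dimensions in the statement are at least one.

For the lower bound, suppose that $m=m(u,\varepsilon)$ is finite. Let $T$ be a contraction such that $\|Tu\|\ge2\varepsilon$ and $TX$ is $(k,N)$-flat. With probability at least $1/2$ we have $d(Tu,[T\mathbf X])\le\varepsilon\le\|Tu\|/2$. Hence $\mathbb E\,d(Tu,[T\mathbf X])^2\le\frac58\|Tu\|^2$, and Theorem 1 gives

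$$\frac38\le KN^\eta\left(\frac mN+\frac{m^{k+1}}{N^k}\right).$$

It follows that $m\ge cN^{k/(k+1)-\eta}$.

For the upper bound, suppose that $N=N_k(u,\varepsilon/2)$ is finite. Take $T$ from Proposition 1 with $n=N+k$ and $\alpha=\alpha_k$. By Lemma 5, $TX$ is $(k,n)$-flat. As $n>N$, we must have $\|Tu\|<\varepsilon/2$. Part (ii) of the proposition, with $\delta=1/4$, now shows that for a suitable $K=K(k)$

$$\Pr\{d(u,[\mathbf X])^2\le\varepsilon^2/2\}\ge3/4\quad\text{whenever }m\ge KN\ln(2N).\tag{5}$$

This implies the upper bound. ∎

*Proof (of Theorem 3).* Take $T$ from Proposition 1 with $\alpha=1/4$. If $u\in U$, then $Tu$ is within $\varepsilon$ of $[TX_1,\dots,TX_n]$ with probability at least $1/2$. By part (i), $\frac12(\|Tu\|^2-\varepsilon^2)\le\frac14\|Tu\|^2$, so $\|Tu\|^2\le2\varepsilon^2$. On the event of part (ii), every $u\in U$ therefore satisfies $d(u,[\mathbf X])^2\le2\|Tu\|^2\le4\varepsilon^2$. ∎

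## 5 Application to linear regression

Assume that $\mathbb E\|X\|^2<\infty$, and define the covariance operator by $\langle Cy,z\rangle=\mathbb E\langle y,X\rangle\langle X,z\rangle$. An algorithm receives $\mathbf X$ and the labels $\langle u,X_i\rangle$, and returns $v\in H$. Its error is

$$\operatorname{err}(v)=\mathbb E\langle u-v,X\rangle^2=\|C^{1/2}(u-v)\|^2 .$$

The algorithm is *unitarily equivariant* if applying a unitary operator to the inputs, with the labels unchanged, applies the same operator to the output. As observed in [13], reflection in $[\mathbf X]$ then shows that $v\in[\mathbf X]$.

Write $\tilde N_k(\varepsilon)$ for the dimension of order $k$ of the random vector $C^{1/2}X$ at the point $C^{1/2}u$.

**Theorem 5.** *Let $k\in\mathbb N$, $\eta>0$ and $0<\varepsilon\le\|C^{1/2}u\|/2$.*

*(i) If $m<c(k,\eta)\,\tilde N_k(2\varepsilon)^{k/(k+1)-\eta}$, then every unitarily equivariant algorithm has error larger than $\varepsilon^2$ with probability at least $1/2$.*

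*(ii) Suppose also that $\mathbb E\langle y,X\rangle^4\le h\,(\mathbb E\langle y,X\rangle^2)^2$ for all $y\in H$. There is a unitarily equivariant algorithm, depending only on $h$, which has error at most $\varepsilon^2$ with probability at least $1/2$ whenever*

$$m\ge K(k)\,h\,\tilde N_k(\varepsilon/2)\ln\big(2\tilde N_k(\varepsilon/2)\big).$$

*Proof.* The least error attained in $[\mathbf X]$ is $d(C^{1/2}u,[C^{1/2}\mathbf X])^2$, so (i) follows from Theorem 2.

For (ii) let $n=\lfloor m/(K_1h)\rfloor$, where $K_1$ is a large absolute constant. The algorithm minimizes the squared error on the last $m-n$ examples over $v\in[X_1,\dots,X_n]$, and returns the minimizer of least norm. This rule is equivariant. By (5), the least error $e$ attained in this span is at most $\varepsilon^2/2$ with probability at least $3/4$.

Condition on $X_1,\dots,X_n$. Let $\phi=(\phi_1,\dots,\phi_d)$, with $d\le n$, be an $L_2$-orthonormal basis of the functions $\langle v,X\rangle$ for $v$ in the span. Let $\rho$ be the residual of $\langle u,X\rangle$ after projection onto these functions, so that $\mathbb E\rho^2=e$. Let $\hat\Sigma$ and $g$ be the means of $\phi\phi^\top$ and $\rho\phi$ over the last $m-n$ examples. When $\hat\Sigma$ is invertible, the error of the algorithm is $e+\|\hat\Sigma^{-1}g\|^2$.

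Since $\mathbb E\rho\phi=0$, the moment condition gives $\mathbb E\|g\|^2\le hde/(m-n)$. By a theorem of Oliveira [16], under the same condition $\hat\Sigma\ge I/2$ with probability at least $0.9$ as soon as $m-n$ exceeds an absolute multiple of $hd$. For large $K_1$ we thus have both $\hat\Sigma\ge I/2$ and $\|g\|^2\le e/4$ with probability at least $0.8$. In that case the error is at most $2e$. ∎

Part (i) does not use the labels, so it also holds when they are noisy. Even without the fourth moment condition, (5) shows that the inclusion $v\in[\mathbf X]$ alone cannot give a lower bound of larger order than $\tilde N_k\ln\tilde N_k$.

## 6 Two examples

Take $b$ regular simplices in mutually orthogonal subspaces, each with $s$ unit vertices summing to zero. Let $Z$ be uniform on the $bs$ vertices, let $u$ be a unit vector orthogonal to all of them, and put

$$X=Z+tu,\qquad t>0 .$$

The span of a sample contains $u$ as soon as all vertices of one simplex have appeared. If $Tu\ne0$, then $T$ does not annihilate all values of $X$, and each value has probability $1/(bs)$. The weight $w=1$ then shows that $N_k(u,\varepsilon)\le bs$ for $0<\varepsilon\le1$.

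**The exponent is optimal.** Let $s=k+1$ and $t^2=1/(bk)$. Then $X$ has constant norm, and its covariance $C$ is $1/(bk)$ times a projection. After normalization it has the second moments of a uniform distribution on a sphere.

Inner products of distinct vertices are $0$ or $-1/k$, so the Gramian of at most $k$ distinct values of $X$ has least eigenvalue at least $1/k$. Therefore $\|P_ky\|^2\le k\sum_{i\le k}\langle y,X_i\rangle^2$ for all $y$, and every weight satisfies $\mathbb EwP_k\le k^2C$. So for $b\ge k$ the vector $X$ is $(k,\lfloor b/k\rfloor)$-flat, and $N_k(u,\varepsilon)$ is of order $b$.

Now let $b$ be large and draw a Poisson number of points with mean $\mu=4(k+1)b^{k/(k+1)}$. The simplices are completed independently, each with probability

$$\big(1-e^{-4b^{-1/(k+1)}}\big)^{k+1}\ge4/b .$$

Some simplex is thus complete with probability at least $1-e^{-4}$, while the number of points exceeds $3\mu$ with probability at most $1/3$. Hence $m(u,\varepsilon)\le3\mu=O(b^{k/(k+1)})$. The exponent $k/(k+1)$ cannot be increased in Theorem 2, nor in the range of sample sizes covered by Theorem 1.

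**The logarithm is needed.** Let $b=1$ and let $s$ be large. Every proper subset of the vertices is linearly independent. So, as $t\to0$, the distance from $u$ to the span of the corresponding values of $X$ tends to $1$. For small $t$, the span comes within $1/2$ of $u$ only after all $s$ vertices have appeared. By the coupon collector's estimate, $m(u,1/2)$ is of order $s\ln s$, whereas $N_k(u,1/4)\le s$ for every $k$.
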